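\documentclass[10pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newcommand{\T}[1]{\smallskip\noindent\textbf{#1}}
\newcommand{\I}[1]{\smallskip\noindent\textit{#1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\avE}{\overline{\mathbb{E}}}
\newcommand{\avP}{\overline{\mathbb{P}}}
\newcommand{\one}[1]{\mathbf{1}\{#1\}}
\newcommand{\ceil}[1]{\lceil #1\rceil}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}

\begin{document}

\title{Keyed LSQ: An Exact Large-Scale Delay Law for Heterogeneous Servers and Many Dispatchers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In Local Shortest Queue (LSQ) load balancing, every dispatcher routes greedily on a private, outdated table of queue lengths. LSQ is stable, but stability does not tell us how much delay is added when many dispatchers act without coordination.

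We answer this question for sampling-based LSQ in which ties are broken by a random key drawn with each sample. The model has Poisson arrivals, a fixed load below one, and $n$ memoryless servers whose unknown rates lie in a fixed positive interval and may fluctuate as independent stationary processes. For any $m=o(n)$ dispatchers and any state-independent, time-varying division of the traffic, we prove that in the long run all but a vanishing fraction of the queues coincide with explicit bounded processes. These processes depend neither on $m$ nor on the division of the traffic.

For constant rates, this gives the limiting delay distribution in closed form, and also the limiting mean when $m=o(n^{1/3})$. No stable policy with the same samples achieves a smaller limiting queue bound, even if it is centralized and knows the rates. The law can fail when $m$ is proportional to $n$. If ties are instead redrawn for every job, it can fail with two dispatchers.
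\end{abstract}

\section{Introduction}

\noindent\textbf{Background.} A large service spreads its traffic over many dispatchers, which feed a common pool of servers of unequal speeds. It is too expensive to keep every dispatcher informed about every queue. Acting on old information is also risky, since dispatchers that favor the same server can flood it before any of them notices \cite{old}. This is known as herding.

Vargaftik, Keslassy and Orda \cite{lsq} proposed the LSQ family for this setting. In its sampling-based version, a dispatcher sends work to the smallest entry of a local table, increments that entry, and refreshes a few random entries. They proved stability with unknown heterogeneous rates and arbitrarily little communication. Their simulations showed much more: delays were short and herding had almost disappeared. They left delay guarantees open.

Their analysis cannot explain these observations, because it charges for the error in every table entry. With $m$ equally loaded dispatchers and a fixed number of samples per job, a typical entry is about $m$ service times old. The resulting delay bound grows with both $m$ and the number $n$ of servers. This leaves open whether the delay of LSQ really scales.

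\T{Related work.} Zhou, Shroff and Wierman \cite{led} proved that a class containing LSQ is delay optimal in heavy traffic, with $n$ and $m$ fixed. That limit does not describe the growth of delay with $n$ and $m$ at a given load. Goren, Vargaftik and Moses \cite{twf} reduce herding by replacing the greedy rule with a randomized one. Mendelson and Kuang \cite{care} study sparse feedback for one dispatcher.

The closest large-scale results concern one dispatcher and identical servers. Anselmi and Dufour \cite{ad}, and van der Boor, Borst and van Leeuwaarden \cite{hyper}, derived fluid models whose fixed points have bounded queues. In \cite{ad}, with $d$ samples per job, global attraction is proved for loads below $1-1/d$. Hellemans, Kielanski and Van Houdt \cite{hkv} treat phase-type job sizes, assuming that a single representative queue describes the limit. A queue that is refilled when sampled appears in these works, and in the batch-filling policy of Ying, Srikant and Kang \cite{ysk}. We borrow this object. With one dispatcher, however, a table entry is an upper bound on the true queue. This property is lost as soon as there are two.

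For join-the-idle-queue, in which servers initiate the messages, Stolyar \cite{stolyar} proved vanishing waiting with heterogeneous server pools and a fixed number of equally loaded dispatchers. Unequal dispatcher loads can destroy this property \cite{multi}. To our knowledge, the large-scale law of an LSQ policy with several dispatchers has not been determined before.

\T{Contributions.} We work in continuous time, with Poisson arrivals, memoryless service, rates in a fixed positive interval, and a fixed load below one.

\I{Keyed LSQ.} We use the sampling policy of \cite{lsq}, with one specification. The random number that breaks ties is drawn when an entry is sampled, and is kept until the entry is sampled again.

\I{A law that does not depend on the dispatchers.} We couple each queue to an explicit \emph{refill queue}, which never exceeds a constant $K$. For every $m\le n$ and every state-independent division of the traffic, the long-run fraction of servers at which the two differ is
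\[
O\Big(\sqrt{(m+\log^6 n)/n}\Big)
\]
(Theorem~\ref{thm:main}). Thus $o(n)$ uncoordinated dispatchers have the same limit as a single one. The service rates may be independent stationary processes, varying on any time scale.

\I{Delay.} For constant rates, we obtain the limiting distribution of the job completion time and the condition for vanishing waiting when $m=o(n)$ (Corollary~\ref{cor:law}). The mean converges as well when $m=o(n^{1/3})$ (Theorem~\ref{thm:mean}).

\I{Tightness.} For constant rates, no stable policy with the same samples can lower $K$ (Proposition~\ref{prop:opt}). The condition $m=o(n)$ cannot be relaxed (Proposition~\ref{prop:many}), and the keys cannot be replaced by fresh random tie-breaking (Proposition~\ref{prop:ties}).

\section{System model}

There are $n$ servers and $m\le n$ dispatchers. Time is continuous, and jobs are routed one at a time.

\T{Dispatchers.} Jobs arrive at the points $t_1<t_2<\cdots$ of a Poisson process of rate $n\lambda$. Job $k$ is handed to dispatcher $j_k$, which forwards it immediately. The index $j_k$ may be any function of $t_1,\dots,t_k$ and of an independent random seed. We call this rule the \emph{split}. It allows unequal loads, bursts and long silences. In the \emph{uniform split}, the $j_k$ are independent and uniform.

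\T{Servers.} Server $i$ has an unbounded FIFO queue with $Q_i(t)$ jobs, including the one in service. Its rate is a stationary process $\mu_i(t)\in[\mu_-,\mu_+]$, where $\mu_->0$. Given this process, its potential services are Poisson with intensity $\mu_i(t)$, and each removes a job if one is present. Let $S_i(\sigma,t]$ count those in $(\sigma,t]$. Rates and potential services are independent across servers and independent of the arrivals. The dispatchers know neither the rates nor the load.

\T{Samples.} After forwarding a job, with probability $p\in(0,1]$ its dispatcher picks $d$ distinct servers uniformly and learns their current queue lengths. These choices are independent of everything else. There are $r=pd$ samples per job on average, and $r$ may be an arbitrarily small constant. Each server is sampled according to a Poisson process of rate $s=r\lambda$.

\T{Admissibility.} For some $\epsilon>0$,
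\begin{equation}\label{eq:adm}
0<\lambda\le \frac{1-\epsilon}{n}\sum_{i=1}^n\E[\mu_i(0)].
\end{equation}

\T{Conventions.} The letters $c$ and $C$ denote positive constants that depend only on $\mu_-,\mu_+,\lambda,\epsilon,p,d$ and may change from line to line. The initial state is arbitrary and deterministic. We write
\[
\avE[Y]=\limsup_{T\to\infty}\frac1T\int_0^T\E[Y(t)]\,dt,
\]
and $\avP$ when $Y$ is an indicator. The system is strongly stable if $\avE[\sum_iQ_i]<\infty$. The \emph{frequency} of a kind of job is the upper limit of the expected number of such jobs in $[0,T]$, divided by $n\lambda T$. The frequency of jobs that find the system in a given set of states equals $\avP$ of that set \cite{wolff}. The \emph{drift} of a process is its conditional expected rate of change, given the past and the rate paths. We often use the fact that a nonnegative process cannot have a negative long-run mean drift.

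\section{Keyed LSQ load balancing}

We first define the policy and the process that it imitates. We then state and prove the main theorem.

\subsection{The policy}

\begin{definition}[Keyed LSQ]
Dispatcher $j$ stores a real number $\tilde Q_i^j\ge0$ for each server $i$. It sends each job to the server with the smallest entry and adds $1$ to that entry. When it samples server $i$, it sets $\tilde Q_i^j=Q_i+U$, where the \emph{key} $U$ is a new independent uniform variable on $[0,1)$.
\end{definition}

The integer parts are the local views of $LSQ$-$Sample(d)$ in \cite{lsq}, and the keys only order equal integers. Exact ties can occur only among initial entries, and are resolved by index.

\subsection{The refill queue}

Extend the rates, potential services, samples and keys to negative times in a stationary way.

\begin{definition}[Refill queue]
For a real level $y\ge0$, let
\begin{equation}\label{eq:refill}
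R_i^y(t)=\sup_{\sigma\le t}\big(\ceil{y-U_\sigma}-S_i(\sigma,t]\big)^+ ,
\end{equation}
where $\sigma$ ranges over the times at which any dispatcher samples server $i$, and $U_\sigma$ is the key of that sample.
\end{definition}

Thus $R_i^y$ is served like the real queue, and each sample raises it to $\ceil{y-U}$ if it is lower. It is stationary and nondecreasing in $y$. It depends neither on $m$ nor on the split. The throughput per server of the refill queues is
\[
\Theta(y)=\frac1n\sum_{i=1}^n\E\big[\mu_i(t)\one{R_i^y(t)>0}\big].
\]

\begin{lemma}\label{lem:refill}
There is an integer constant $K_0$ with $\Theta(K_0)\ge\lambda$. For $0\le y\le z\le K_0$, the following hold.
\begin{enumerate}
\item[(a)] $\Theta(y)=\frac sn\sum_i\E(y-R_i^y)^+$.
\item[(b)] If server $i$ has a potential service at time $t'$ and a sample in $(t',t]$, then the supremum in \eqref{eq:refill} may be restricted to $\sigma>t'$.
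\item[(c)] $c(z-y)\le\Theta(z)-\Theta(y)\le s(z-y)$, and $\E[R_i^z-R_i^y]\le C(z-y)$.
\item[(d)] Let $f_i\in[0,C]$ be a function of $\mu_i(t)$, $R_i^y(t)$ and $R_i^z(t)$. Then $\Prob\big(|\sum_i(f_i-\E f_i)|>an\big)\le2e^{-ca^2n}$ for all $a>0$.
\end{enumerate}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:refill}.
\end{proof}

Since $\Theta(0)=0$, there is a unique $y^*\in(0,K_0]$ with $\Theta(y^*)=\lambda$. We set
\[
R_i=R_i^{y^*},\qquad K=\ceil{y^*},\qquad \Delta=\sqrt{\frac{m+\log^6n}{n}} .
\]
Note that $R_i\le K\le K_0$.

\subsection{The large-scale law}

No dispatcher knows $y^*$, and each sees only its own samples. The next theorem shows that together they nevertheless maintain this level.

\begin{theorem}\label{thm:main}
Under keyed LSQ, for every $m\le n$, every split and every initial state,
\[
\avE\Big[\frac1n\sum_{i=1}^n\one{Q_i\ne R_i}\Big]\le C\Delta .
\]
\end{theorem}

\begin{proof}
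Let $\tau=\log^3n$ and $\eta=A\Delta$, where the constant $A\ge1$ is chosen in Step~3. We may assume that $n$ is large and $\eta\le1$, since otherwise the claim is trivial. Define the \emph{lag} at level $y$ by
\[
D^y(t)=\sum_i\big(R_i^y(t)-Q_i(t)\big)^+ .
\]

The plan is to raise the level in small steps. If the lag at level $y$ is small, the samples reveal too little room below a slightly higher level $z$ to absorb the arriving jobs. Each dispatcher then fills this room quickly, so the lag at level $z$ is also small. Repeating the argument gives a lower bound on the queues at level $y^*$. Conservation of flow turns it into an equality, as in the analysis of join-the-idle-queue in \cite{stolyar1}.

\I{Step 1: the levels.} Put $g(y)=1-\Theta(y)/\lambda$, $y_0=0$ and $y_{\ell+1}=y_\ell+g(y_\ell)/(4r)$. By Lemma~\ref{lem:refill}(c), all these levels are below $y^*$, and
\[
\tfrac34\,g(y_\ell)\le g(y_{\ell+1})\le(1-c)\,g(y_\ell).
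\]
Let $L$ be the first index with $g(y_L)\le\eta$. Then $L\le C\log n$ and $y^*-y_L\le C\eta$. Let
\[
\pi_\ell=\avP\big(D^{y_\ell}>\eta n/(8r)\big).
\]
Clearly $\pi_0=0$. Steps 2 and 3 prove that
\begin{equation}\label{eq:step}
\pi_{\ell+1}\le n^4\big(\pi_\ell+e^{-c\tau}\big),\qquad \ell<L.
\end{equation}
Fix $\ell<L$, and write $y=y_\ell$, $z=y_{\ell+1}$ and $g=g(y)>\eta$.

\I{Step 2: dispatchers hold little credit.} The \emph{$z$-credit} of an entry of value $v$ is $\ceil{z-v}^+$. This is the number of increments needed to bring the entry to at least $z$, and it is at most $K$. Let $N_j$ be the total $z$-credit of dispatcher $j$. When $N_j>0$, the smallest entry is below $z$, so routing a job lowers $N_j$ by exactly one. A sample of a queue of length $q$ writes an entry whose expected credit is $(z-q)^+$.

Call a job \emph{good} if, just before it arrives,
\begin{equation}\label{eq:good}
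\frac rn\sum_i(z-Q_i)^+\le1-\frac\eta2 ,
\end{equation}
and \emph{bad} otherwise. The left side of \eqref{eq:good} is at most
\[
r(z-y)+\frac rn\sum_i(y-R_i^y)^++\frac rnD^y .
\]
The first term is $g/4$. By Lemma~\ref{lem:refill}(a) and (d), the second exceeds $1-g+\eta/8$ with probability at most $e^{-c\tau}$. If it does not, and the third is at most $\eta/8$, the sum is at most $1-3g/4+\eta/4\le1-\eta/2$. Hence bad jobs have frequency at most $\pi_\ell+e^{-c\tau}$.

Let $G_k$ be the total credit written by the samples of job $k$ if this job is good, and let $G_k=0$ otherwise. Let $\mathcal H$ consist of all arrival times, the seed of the split, and all rates and potential services. Given $\mathcal H$ and the samples and keys of earlier jobs, $G_k$ lies in $[0,dK]$ and has mean at most $1-\eta/2$.

Give each dispatcher a counter $B_j$, initially zero. At job $k$, with $j=j_k$, update it by
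\begin{equation}\label{eq:lindley}
B_j\leftarrow(B_j-1)^++G_k .
\end{equation}

\begin{lemma}\label{lem:counter}
Let $\theta=c_0\eta$, where $c_0>0$ is small enough in terms of $d$ and $K_0$. For every time $t$ and every set $J$ of dispatchers, both possibly depending on $\mathcal H$,
\[
\E\Big[\exp\Big(\theta\sum_{j\in J}B_j(t)\Big)\,\Big|\,\mathcal H\Big]\le4^{|J|}.
\]
\end{lemma}
\begin{proof}
See Appendix~\ref{app:counter}.
\end{proof}

Call a job \emph{clean} if its dispatcher satisfies $N_j\le B_j\le\tau/\theta$ just after it. Consider the last $h=n^2$ jobs of this dispatcher, ending with the given one, and suppose that all are good. Overwriting an entry discards its old credit, so at these jobs $N_j$ obeys \eqref{eq:lindley} as an upper bound. Since $(b-1)^++G=\max\{b-1+G,G\}$ and $N_j\le nK$ at all times, iteration gives
\[
N_j\le\max\Big\{nK+\sum(G_k-1),\ B_j\Big\},
\]
where the sum is over these $h$ jobs. By Azuma's inequality, the sum is at most $-\eta h/4\le-nK$, except with probability $e^{-c\eta^2h}\le e^{-cn}$. By Lemma~\ref{lem:counter}, $B_j>\tau/\theta$ has probability at most $4e^{-\tau}$. A bad job belongs to at most $h$ such lists, and only finitely many jobs lack a full list. Therefore
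\begin{equation}\label{eq:clean}
\text{the frequency of jobs that are not clean is at most }2n^2(\pi_\ell+e^{-c\tau}).
\end{equation}

\I{Step 3: little credit implies little lag.} Call a job \emph{wasteful} if its dispatcher holds credit at most $\tau/\theta$ just before it, and one of its samples overwrites an entry with positive credit. For $t>\tau$, consider four events concerning the window $(t-\tau,t]$.
\begin{enumerate}
\item[(i)] Every server has a potential service followed by a sample in the window.
\item[(ii)] Every job in the window is clean.
\item[(iii)] $\sum_jB_j(t)\le(2m+\tau)/\theta$.
\item[(iv)] The window contains at most $2s\tau^2/\theta$ wasteful jobs.
\end{enumerate}
Event (i) fails with probability at most $n(e^{-\mu_-\tau/2}+e^{-s\tau/2})$. The long-run probability that (ii) fails is at most $n\lambda\tau$ times the bound in \eqref{eq:clean}. Event (iii) fails with probability at most $e^{-\tau}$, by Lemma~\ref{lem:counter}. Wasteful jobs have intensity at most $n\lambda\cdot r\tau/(\theta n)=s\tau/\theta$, so a Poisson tail bound shows that (iv) fails with probability at most $e^{-c\tau}$. The sum of these bounds is at most the right side of \eqref{eq:step}.

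Suppose that all four events hold, and let $R_i^z(t)>0$. By (i) and Lemma~\ref{lem:refill}(b),
\[
R_i^z(t)=\ceil{z-U_\sigma}-S_i(\sigma,t]
\]
for some sample time $\sigma$ in the window. Let $j$ be the dispatcher that took this sample and $q$ the length it saw. Let $a$ be the number of jobs that $j$ has sent to $i$ using the resulting entry. Then $Q_i(t)\ge q+a-S_i(\sigma,t]$, so
\[
\big(R_i^z(t)-Q_i(t)\big)^+\le\big(\ceil{z-U_\sigma}-q-a\big)^+ .
\]
The right side is the unused credit of that entry. If the entry still exists, this credit is part of $N_j(t)$, and $N_j(t)\le B_j(t)$ because the last job of $j$ is clean. Otherwise, any unused credit was discarded by a later job of $j$. That job is wasteful, because the preceding job of $j$ lies in the window and is clean.

Summing over the servers gives
\[
D^z(t)\le\frac{2m+\tau+2dKs\tau^2}{\theta}\le\frac{C(m+\tau^2)}{\eta}=\frac{C\eta n}{A^2},
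\]
where $C$ does not depend on $A$. We choose $A$ so that this is at most $\eta n/(8r)$. This proves \eqref{eq:step}.

\I{Step 4: conservation of flow.} Iterating \eqref{eq:step} gives $\pi_L\le(2n^4)^Le^{-c\tau}\le e^{-c\tau/2}$, because $L\log n=O(\log^2n)$. Write $D=D^{y^*}$. Then $D\le D^{y_L}+\sum_i(R_i-R_i^{y_L})$, so Lemma~\ref{lem:refill}(c) and (d) yield
\begin{equation}\label{eq:lag}
\avP(D>C\eta n)\le e^{-c\tau}.
\end{equation}
As $D\le nK$, it follows that $\avE[D]\le C\eta n$. This bounds the number of servers with $Q_i<R_i$. It remains to bound $F=\sum_i\one{Q_i>R_i}$.

\begin{lemma}\label{lem:drift}
Let $\beta=\mu_-/(\mu_-+s+1)$ and $Z=\sum_i\big(Q_i-\beta^{R_i+1}\one{Q_i>R_i}\big)\ge0$. The drift of $Z$ is at most
\begin{equation}\label{eq:drift}
\Big(n\lambda-\sum_i\mu_i(t)\one{R_i>0}\Big)+\mu_+D-\beta^{K+1}F .
\end{equation}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:drift}.
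\end{proof}

The first term of \eqref{eq:drift} has mean zero, by the choice of $y^*$. Hence $\beta^{K+1}\avE[F]\le\mu_+\avE[D]\le C\eta n$, and the theorem follows.
\end{proof}

\section{Delay guarantees}

In this section the rates $\mu_i$ are constant in time.

\subsection{Delay distribution}

Write $y^*=K-1+u$ with $u\in(0,1]$. A sample refills $R_i$ to $K$ with probability $u$, and otherwise to at least $K-1$. Balancing the flow between adjacent levels gives
\[
\mu_i\Prob(R_i=K)=su\,\Prob(R_i<K),\qquad \mu_i\Prob(R_i=k)=s\,\Prob(R_i<k)\quad(1\le k<K).
\]
Therefore
\begin{equation}\label{eq:law}
\Prob(R_i\le k)=\frac{\mu_i}{\mu_i+su}\Big(\frac{\mu_i}{\mu_i+s}\Big)^{K-1-k},\qquad0\le k<K .
\end{equation}
In particular, $K$ is the least integer such that
\begin{equation}\label{eq:K}
\frac1n\sum_i\mu_i\Big[1-\Big(\frac{\mu_i}{\mu_i+s}\Big)^K\Big]\ge\lambda ,
\end{equation}
and $u$ solves $\sum_i\mu_i\Prob(R_i>0)=n\lambda$. For unit rates, $K=\ceil{-\log(1-\lambda)/\log(1+s)}$. This is the bound found for one dispatcher in \cite{ad,hyper}.

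\begin{corollary}\label{cor:law}
Let $\Pi$ be the mixture of the laws $\mathrm{Erlang}(k,\mu_i)$, for $1\le i\le n$ and $1\le k\le K$, with weights $\mu_i\Prob(R_i=k)/(n\lambda)$. Under keyed LSQ with constant rates, for every Borel set $\mathcal T$, the frequency of jobs with completion time in $\mathcal T$ is within $C\Delta$ of $\Pi(\mathcal T)$. If
\begin{equation}\label{eq:zero}
\lambda\le\frac1n\sum_i\frac{\mu_is}{\mu_i+s},
\end{equation}
then the frequency of jobs that wait is at most $C\Delta$.
\end{corollary}
\begin{proof}
The numbers of transitions $k-1\to k$ and $k\to k-1$ of a queue differ by at most one. So the expected number of jobs that find $k-1$ jobs at server $i$ by time $T$ is within one of $\mu_i\int_0^T\Prob(Q_i(t)=k)\,dt$. Each such job has an $\mathrm{Erlang}(k,\mu_i)$ completion time.

Divide by $n\lambda T$. By Theorem~\ref{thm:main}, replacing $Q_i$ by $R_i$ causes a total long-run error of at most $C\Delta$ over all $i$ and all $k\le K$. The resulting weights sum to one, so all other jobs have frequency at most $C\Delta$. Finally, \eqref{eq:zero} says that $K=1$.
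\end{proof}

\subsection{Mean delay}

Theorem~\ref{thm:main} allows a few queues to be very long. We now bound their contribution to the mean, for a smaller range of $m$.

\begin{theorem}\label{thm:mean}
There is a constant $c_1>0$ with the following property. If the rates are constant and $m\Delta\le c_1$, then under keyed LSQ, for every split and initial state,
\[
\avE\Big[\frac1n\sum_i|Q_i-R_i|\Big]\le Cm\Delta .
\]
In particular, if $m=o(n^{1/3})$, the mean queue length per server is $\frac1n\sum_i\E R_i+o(1)$.
\end{theorem}

By Little's law, division by $\lambda$ gives the mean completion time.

\begin{proof}
We keep the notation of the preceding proof. Taking $c_1$ small ensures that $n$ is large and $\eta\le1$. Let $X=\frac1n\sum_iQ_i$ and $\Gamma(x)=\avP(X>x)$, and fix an integer constant $x_0\ge\max\{4K_0+8,\ceil{4/r}+1\}$. We use two lemmas.

\begin{lemma}\label{lem:cap}
For every integer $x\ge x_0$, $\ \avP(\max_iQ_i>3mx)\le Cn\big(\Gamma(x)+e^{-cn}\big)$.
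\end{lemma}
\begin{proof}
See Appendix~\ref{app:cap}.
\end{proof}

\begin{lemma}\label{lem:crude}
For constant rates and large $n$, $\ \avE[\exp(X/n^7)]\le Cn^3$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:crude}.
\end{proof}

Fix an integer $x\ge x_0$. Let $\mathcal E$ be the event that $\max_iQ_i\le3mx$ and that \eqref{eq:drift} is at most $C\eta n-\beta^{K+1}F$. By \eqref{eq:lag} and Lemmas~\ref{lem:refill}(d) and~\ref{lem:cap},
\[
\avP(\mathcal E^c)\le Cn\big(\Gamma(x)+e^{-c\tau}\big).
\]
Put $v_1=nx/2-n$ and $\varphi(v)=\int_{-\infty}^v\min\{1,e^{\eta(w-v_1)}\}\,dw$. The jumps of $Z$ have size at most $d+2$ and total rate at most $Cn$. Across a jump, $\varphi'$ changes by a factor $1+O(\eta)$. So the drift of $\varphi(Z)$ is always at most $Cn\varphi'(Z)$, and on $\mathcal E$ it is at most
\begin{equation}\label{eq:phi}
\varphi'(Z)\big(C\eta n-\beta^{K+1}F\big).
\end{equation}

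If $Z<v_1-n$, then $\varphi'(Z)\le e^{-\eta n}$. If $Z\ge v_1-n$, the queues longer than $K$ hold at least $n(x/2-2-K)\ge nx/4$ jobs. On $\mathcal E$ this forces $F\ge n/(12m)$. For small $c_1$, the second factor in \eqref{eq:phi} is then at most $-cn/m\le-c$.

Since $\varphi(Z)\ge0$, averaging its drift gives
\[
c\,\avP(Z\ge v_1,\ \mathcal E)\le Cn\big(\avP(\mathcal E^c)+e^{-\eta n}\big).
\]
Now $X>x/2$ implies $Z\ge v_1$. Hence
\[
\Gamma(x/2)\le n^3\big(\Gamma(x)+e^{-c\tau}\big).
\]

Start from the least $x=2^kx_0\ge n^8$, where $\Gamma(x)\le Cn^3e^{-n}$ by Lemma~\ref{lem:crude}. After $k=O(\log n)$ iterations we obtain $\Gamma(x_0)\le e^{-c\tau}$. Lemma~\ref{lem:cap} then gives $\avP(\max_iQ_i>3mx_0)\le e^{-c\tau}$. Finally,
\[
\frac1n\sum_i|Q_i-R_i|\le\frac{3mx_0}{n}\sum_i\one{Q_i\ne R_i}+(X+K)\one{\max_iQ_i>3mx_0}.
\]
Theorem~\ref{thm:main} bounds the average of the first term by $Cm\Delta$. Lemma~\ref{lem:crude} gives $\avE[X^2]\le Cn^{17}$, so by Cauchy--Schwarz the second has average at most $e^{-c\tau}$.
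\end{proof}

\section{Tightness}

\subsection{The queue bound}

Consider any policy that receives the same samples and has no other information about the potential services. It may pool all samples in one dispatcher, and it may know the rates. We show that it cannot improve on $K$. The argument is related to the throughput bound for strict queue limits in \cite{strict}.

\begin{proposition}\label{prop:opt}
Let the rates be constant, $K\ge2$, and $\lambda-\Theta(K-1)\ge\delta>0$. If such a policy is strongly stable, then
\[
\avE\Big[\frac1n\sum_i\one{Q_i\ge K}\Big]\ge c_\delta-\frac1n ,
\]
where $c_\delta>0$ depends only on $\delta$, $s$ and $\mu_+$.
\end{proposition}
\begin{proof}
Let $\phi$ be the left side plus $1/n$. A sample is taken just after one job is routed, so the long-run fraction of samples that return at least $K$ is at most $\phi$.

Let $\sigma<\sigma'$ be consecutive samples of server $i$. Call $(\sigma,\sigma']$ \emph{crowded} if the length seen at $\sigma$, plus the number of jobs sent to $i$ in the interval, is at least $K$. Neither this event nor $\sigma'$ depends on the potential services of $i$ after $\sigma$. Hence a crowded interval of length at most $T_0$ ends with a sample of at least $K$ with probability at least $e^{-\mu_+T_0}$. Such intervals thus form a fraction at most $\phi e^{\mu_+T_0}$ of all intervals.

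An interval that is not crowded has at most $\min\{K-1,S_i(\sigma,\sigma']\}$ departures, which is the number of departures from $R_i^{K-1}$. In the other intervals we bound departures by potential services. A strongly stable policy has throughput $\lambda$ per server. So, with $\xi$ exponential of rate $s$,
\[
\lambda\le\Theta(K-1)+s\mu_+\big(T_0e^{\mu_+T_0}\phi+\E[\xi\one{\xi>T_0}]\big).
\]
It remains to choose $T_0$ so that $s\mu_+\E[\xi\one{\xi>T_0}]\le\delta/2$.
\end{proof}

\subsection{The number of dispatchers}

In the next two proofs, long-run averages are taken along one sequence of horizons on which all of them converge.

\begin{proposition}\label{prop:many}
Under keyed LSQ with the uniform split and $2\le m\le n$, the frequency of jobs that wait is at least $cm/n$. Thus, for constant rates satisfying \eqref{eq:zero}, waiting vanishes as $n\to\infty$ if and only if $m=o(n)$.
\end{proposition}
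\begin{proof}
The \emph{target} of a dispatcher is the server to which its next job will go. Let $\omega$ be the frequency of jobs that wait. Let $\kappa$ be the frequency of jobs whose server is also the target of another dispatcher. After such a job, the next arrival at that server occurs at rate at least $n\lambda/m\ge\lambda$. It waits with probability at least $\lambda/(\lambda+\mu_+)$, so $\omega\ge c\kappa$.

The number of distinct targets is bounded. Hence $\kappa$ is also the frequency of jobs after which the dispatcher's new target is the target of another dispatcher.

Let $H$ be the number of distinct idle targets. The mean of $m-H$ is at most $(\kappa+\omega)m$, so $H>m/2$ with frequency at least $1-2\kappa-2\omega$. In that case there are at least $H-1\ge m/4$ idle targets other than that of the current dispatcher.

Let $y=1/(4d)$. A job writes at most $ry\le1/4$ units of $y$-credit on average. So jobs that find an entry below $y$ have frequency at most $1/4$. Suppose that a job finds no such entry and that $H>m/2$. With probability at least $p\,\frac m{4n}\,y(1-y)^{d-1}$, its first sample hits one of those idle targets and is its only sample with key below $y$. That server becomes its target. Therefore
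\[
\kappa\ge c\,\frac mn\Big(\frac34-2\kappa-2\omega\Big).
\]
Together with $\omega\ge c\kappa$, this gives $\omega\ge cm/n$. The last claim follows from Corollary~\ref{cor:law}.
\end{proof}

\subsection{The tie-breaking rule}

In \emph{redrawn LSQ}, the entries are integers, and every job picks anew, uniformly, among the smallest ones. For unit rates and $p=1$, condition \eqref{eq:zero} reads $\lambda\le1-1/d$. At these loads, keyed LSQ has vanishing waiting for every $m=o(n)$.

\begin{proposition}\label{prop:ties}
Let all rates equal $1$, $p=1$ and $\lambda<1-1/d$. Under redrawn LSQ with the uniform split, for all large $n$ and all $2\le m\le n$, the frequency of jobs that wait is at least $c$.
\end{proposition}
\begin{proof}
Let $i$ be a uniform server and $(j,j')$ a uniform pair of distinct dispatchers. Define the long-run probabilities
\[
a=\avP(\tilde Q_i^j=0),\qquad b=\avP(\tilde Q_i^j=0,\,Q_i>0),\qquad a_2=\avP(\tilde Q_i^j=\tilde Q_i^{j'}=0).
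\]
Let $\omega$ be the frequency of jobs that wait. Let $\kappa$ be the frequency with which a job's server has entry zero at a uniformly chosen other dispatcher. A dispatcher chooses each of its zeros with probability at least $1/n$, so $\omega\ge b$ and $\kappa\ge a_2$. We balance creation and destruction, per job, for three bounded counts.

Zeros are created by samples of idle servers, which form a fraction at least $1-\lambda$. They are destroyed by overwriting and by routing. Allowing for the job just routed,
\[
d(1-\lambda-1/n)\le da+1 .
\]
The same balance for pairs of zeros at a common server, divided by $m-1$, gives
\[
d(a-b-1/n)\le da_2+\kappa\le(d+1)\kappa .
\]
Zeros at busy servers are created when another dispatcher sends a job to an idle server. They are destroyed by service, overwriting and routing, so
\[
(m-1)(\kappa-\omega)\le mb/\lambda+db+\omega .
\]
The third inequality gives $\kappa\le C\omega$. The second then gives $a\le C\omega+1/n$, and the first gives $C\omega\ge1-\lambda-1/d-2/n$.
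\end{proof}

\section{Discussion}

\noindent\textbf{Why old entries do little harm.} The proof of Theorem~\ref{thm:main} never bounds the error of a local view. It shows that credit at levels slightly below $y^*$ is spent soon after it is written, and that this credit accounts for nearly all the traffic. The rest of the table may be badly wrong, but it is seldom used.

\T{The role of the keys.} Intuitively, redrawn ties let a dispatcher accumulate a stock of equal entries and use them in random order, long after they were sampled. A key settles at sampling time whether an entry will be used soon or almost never. Adding noise was suggested in \cite{lsq} as a way to reduce herding under full information. Here the noise is smaller than one job, and what matters is that it is stored.

\T{Implementation cost.} A key needs no messages and no knowledge of $m$, the load or the rates. It can be stored in the low-order bits of a heap entry. A job never waits for a sample to return.

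\section{Conclusion}

For Poisson arrivals and memoryless heterogeneous servers at a fixed load, we determined the large-scale queue-length law of keyed LSQ. It is the same for every $m=o(n)$ and every state-independent split. For constant rates, it yields an explicit delay distribution and the smallest limiting queue bound that the samples permit.

\section{Future work}

\noindent\textbf{Mean delay.} We proved convergence in distribution for all $m=o(n)$, but convergence of the mean only for $m=o(n^{1/3})$. Closing this gap requires a better bound on rare long queues than Lemma~\ref{lem:cap}.

\T{Other models.} Our comparison uses unit increments and memoryless service. It does not cover general job sizes, pull-based updates, or the slotted model of \cite{lsq}, in which a whole batch goes to one server.

\appendices
\section{Proofs of lemmas}

\subsection{Proof of Lemma~\ref{lem:refill}}\label{app:refill}

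For an integer $k$, the event $R_i^k=0$ requires at least $k$ potential services since the last sample. Given the rates, its probability is at most $(\mu_+/(\mu_++s))^k$. Let $K_0$ be the least $k\ge1$ for which this is at most $\epsilon$. Then \eqref{eq:adm} gives $\Theta(K_0)\ge\lambda$.

(a) For an integer $q$, $\E(\ceil{y-U}-q)^+=(y-q)^+$. The identity equates the mean upward and downward drifts of the stationary process $R_i^y$.

(b) Let $\sigma_0<t'<\sigma\le t$, where $\sigma_0$ and $\sigma$ are samples. Then $\ceil{y-U_{\sigma_0}}\le\ceil{y-U_\sigma}+1$ and $S_i(\sigma_0,t]\ge S_i(\sigma,t]+1$. So the term of $\sigma$ in \eqref{eq:refill} is at least that of $\sigma_0$.

(c) The upper bound on $\Theta(z)-\Theta(y)$ follows from (a) and $R_i^z\ge R_i^y$. For the lower bound we may assume $z-y\le1$. Consider the following events in the three unit intervals before $t$, in chronological order:
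\begin{enumerate}
\item there is no sample, and there are at least $K_0$ potential services;
\item there is no potential service, and exactly one sample, whose key satisfies $\ceil{z-U}>\ceil{y-U}$;
\item there is no sample, and there are exactly $\ceil{y-U}$ potential services.
\end{enumerate}
Given the rates, their joint probability is at least $c(z-y)$. They imply $R_i^y(t)=0<R_i^z(t)$.

For the last bound, let $t'$ be the last potential service before the last sample. The expected number of samples in $(t',t]$ is at most $1+s/\mu_-$. By (b), $R_i^z(t)-R_i^y(t)$ is at most the sum of $\ceil{z-U}-\ceil{y-U}$ over these samples. The keys are independent of the times, and each term has mean $z-y$.

(d) We use Finner's inequality \cite{finner}. If $h_1,\dots,h_n\ge0$ are functions of independent variables, and each variable enters at most $d$ of them, then $\E\prod_ih_i\le\prod_i(\E h_i^d)^{1/d}$.

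For each set of $d$ servers, the times at which exactly this set is sampled, marked with their keys, form a Poisson process. These processes are independent, and each enters $d$ of the $f_i$. The rate and potential services of a server enter only one. Finner's inequality and Hoeffding's lemma give $\E\exp(\zeta\sum_i(f_i-\E f_i))\le e^{C\zeta^2n}$ for all real $\zeta$. The Chernoff bound gives the claim. \qed

\subsection{Proof of Lemma~\ref{lem:counter}}\label{app:counter}

Condition on $\mathcal H$, so that the sequence $(j_k)$ is fixed. Let $\psi(b)=e^{\theta b}-\theta b$. For $b\ge0$ we have $e^{\theta b}/2\le\psi(b)\le e^{\theta b}$.

Consider an update from $b$ to $b'$. The increment is at most $dK$ in absolute value. If $b\ge1$, its conditional mean is at most $-\eta/2$. If $b=0$, then $\psi'(b)=0$. In both cases, Taylor's formula gives
\[
\E[\psi(b')\mid\text{past}]\le\psi(b)-\frac{\eta\theta}2(e^{\theta b}-1)+2(dK)^2\theta^2e^{\theta b}\le(1-\gamma)\psi(b)+2\gamma ,
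\]
where $\gamma=\eta\theta/4$ and $c_0$ is small.

We show by induction on the jobs that $\E\prod_{j\in J}\psi(B_j)\le2^{|J|}$ for all sets $J$ at once. Initially the product is $1$. A job with $j_k\notin J$ does not change it. After a job with $j_k\in J$, its mean is at most $(1-\gamma)2^{|J|}+2\gamma\,2^{|J|-1}=2^{|J|}$. The lemma follows from $e^{\theta b}\le2\psi(b)$. \qed

\subsection{Proof of Lemma~\ref{lem:drift}}\label{app:drift}

Let $w_i=\beta^{R_i}\one{Q_i>R_i}$. A job that does not sample $i$ cannot decrease $w_i$. Jobs that sample $i$ occur at rate $s$ and decrease it by at most $w_i$.

If $Q_i>R_i\ge1$, a potential service multiplies $w_i$ by $1/\beta$. The drift of $w_i$ is then at least $(\mu_-(1/\beta-1)-s)w_i=w_i$. If $Q_i>R_i=0$, then $w_i=1$ and its drift is at least $-\mu_i(t)-s$. If $w_i=0$, its drift is nonnegative. In all cases the drift is at least
\[
w_i-(\mu_i(t)+s+1)\one{Q_i>0=R_i}.
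\]
The drift of $\sum_iQ_i$ is $n\lambda-\sum_i\mu_i(t)\one{Q_i>0}$. Since $\beta(\mu_i(t)+s+1)\le\mu_i(t)$, the drift of $Z=\sum_i(Q_i-\beta w_i)$ is at most
\[
n\lambda-\sum_i\mu_i(t)\one{Q_i>0,\,R_i>0}-\beta\sum_iw_i .
\]
At most $D$ servers have $R_i>0=Q_i$, and $\sum_iw_i\ge\beta^KF$. This gives \eqref{eq:drift}. \qed

\subsection{Proof of Lemma~\ref{lem:cap}}\label{app:cap}

We use credit at the integer level $z=3x$. Call a job \emph{high} if its dispatcher has no credit when the job arrives.

We first bound the frequency of high jobs. Let $b=\ceil{4/r}$, and let $M_j$ be the total credit of dispatcher $j$ with each entry's credit capped at $b$. A job changes $M_j$ by at most $db+1$. If $X\le x$, then after routing at least half of the queues have length at most $2x+1\le z-b$. The mean change of $M_j$ is then at least
\[
-1+rb/2-rM_j/n ,
\]
which is at least $1/2$ when $M_j\le n/(2r)$.

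Hence, for a small constant $\vartheta>0$ and in every state, the mean change of $e^{-\vartheta M_j}$ at a job of $j$ is at most
\[
-c\,\one{M_j=0}+C\,\one{X>x}+Ce^{-cn}.
\]
The last term covers the case $M_j>n/(2r)$. Since $\sum_je^{-\vartheta M_j}\ge0$, high jobs have frequency at most $C(\Gamma(x)+e^{-cn})$.

Now let $Y_i$ be $Q_i$ plus the uncapped credit of all $m$ entries for server $i$. Routing a job that is not high leaves $Y_i$ unchanged. A sample with $Q_i\ge z$ does not increase it. After a sample with $Q_i<z$, the queue and the new credit sum to $z$, so $Y_i\le mz$.

Thus $\sum_i(Y_i-mz)^+$ increases only at high jobs, and then by at most one. While some $Q_i>mz$, it decreases at rate at least $\mu_-$. So $\mu_-\avP(\max_iQ_i>mz)$ is at most $n\lambda$ times the frequency of high jobs. \qed

\subsection{Proof of Lemma~\ref{lem:crude}}\label{app:crude}

We use the exponential drift method of \cite{hajek}. Condition on the past at time $t$, let $q=Q(t)$, and consider the block $(t,t+n^4]$. Let $A_i$ and $S_i$ count the arrivals and potential services at server $i$ in the block. Then $W=\sum_i(A_i+S_i)$ is Poisson with mean at most $Cn^5$.

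A potential service at $i$ can be unused only if $q_i<S_i$. Therefore, in Euclidean norm,
\[
\|Q(t+n^4)\|^2-\|q\|^2\le2\sum_iq_i(A_i-S_i)+3W^2 .
\]
Call a job in the block \emph{informed} if its dispatcher has sampled every server since $t$. The entry for server $i$ then lies between $q_i-S_i$ and $q_i+A_i+1$. So an informed job joins a server $i$ with $q_i\le\min_kq_k+W+1$.

A dispatcher needs $n/r$ jobs on average to sample a given server. Hence, for any split, the expected number of jobs that are not informed is at most $mn^2/r\le Cn^3$. By \eqref{eq:adm}, $n\lambda\min_kq_k-\sum_i\mu_iq_i\le-\epsilon\mu_-\|q\|$. It follows that
\[
\E\|Q(t+n^4)\|^2-\|q\|^2\le-2\epsilon\mu_-n^4\|q\|+Cn^3\|q\|+Cn^{10}.
\]

Let $\xi=\|Q(t+n^4)\|-\|q\|$, so that $|\xi|\le W$. If $\|q\|\ge n^7$, concavity of the square root gives $\E\xi\le-cn^4$, and
\[
\E e^{\xi/n^7}\le1-cn^{-3}+n^{-14}\E\big[W^2e^{W/n^7}\big]\le1-cn^{-3}+Cn^{-4}.
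\]
If $\|q\|<n^7$, then $\E\exp(\|Q(t+n^4)\|/n^7)\le C$. Thus, for large $n$, the function $V(t)=\E\exp(\|Q(t)\|/n^7)$ satisfies
\[
V(t+n^4)\le(1-cn^{-3})V(t)+C .
\]
Hence $\limsup_tV(t)\le Cn^3$, and the lemma follows from $X\le\|Q\|$. \qed

\end{document}
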